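# A LIMIT THEOREM UNIFORM IN THE BANDWIDTH FOR KERNEL-TYPE ESTIMATORS OF THE EXTREME VALUE INDEX

Claude

*Autonomous unpublished manuscript*

Estimates of the extreme value index are usually inspected over a wide range of thresholds, whereas most limit theorems concern one threshold at a time. Groeneboom, Lopuhaä and de Wolf (2003) proved such a theorem for a kernel-type estimator of a real index $\gamma$, assuming a differentiable quantile function. We find the asymptotic distribution of the largest studentized deviation of this estimator from its deterministic equivalent, over an arbitrary interval of intermediate bandwidths. The tuning exponent $\alpha>0$ must exceed $1/2+(\gamma\wedge0)$. For smooth kernels with $K''(1)=0$, we assume only that the observations are positive and that their distribution is in a domain of attraction. A single bandwidth gives asymptotic normality, and long intervals give a Gumbel law. This yields asymptotically exact simultaneous confidence bands for the deterministic equivalent. The condition $K''(1)=0$ is also necessary for the result to hold on a whole domain of attraction. For kernels that violate it, such as the biweight, we find the exact worst-case coverage under a Lipschitz-type condition on the quantile function.

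*Key words and phrases.* Extreme value index, kernel estimator, Darling–Erdős theorem, simultaneous confidence band, bandwidth choice.

**1. Introduction.** Suppose that $X_1,\dots,X_n$ are independent positive random variables whose distribution function $F$ belongs to the domain of attraction $\mathcal D(G_\gamma)$, for some $\gamma\in\mathbb R$. For $\gamma>0$, Csörgő, Deheuvels and Mason (1985) estimated $\gamma$ by a kernel average of the spacings $\Delta_i=\log X_{(n-i+1)}-\log X_{(n-i)}$. Groeneboom, Lopuhaä and de Wolf (2003), henceforth GLW, extended the method to all real $\gamma$. Given a kernel $K$ on $[0,1]$ and $\alpha>0$, put

$$f_0(u)=uK(u),\qquad f_1(u)=u^\alpha K(u),\qquad f_2(u)=\frac{d}{du}\big[u^{\alpha+1}K(u)\big].$$

Their estimator with bandwidth $h$ is

$$\hat\gamma_{n,h}=\hat A_0-1+\frac{\hat A_2}{\hat A_1},\qquad \hat A_j=\sum_{i=1}^{n-1}f_j\Big(\frac{i}{nh}\Big)\Delta_i. \tag{1.1}$$

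Their main result, Theorem 4.1 of that paper, states that $\sqrt{nh}(\hat\gamma_{n,h}-\gamma_h)$ is asymptotically $\mathcal N(0,\sigma_K^2)$, where $\gamma_h$ is the deterministic equivalent of (1.1). It concerns one nonrandom sequence $h=h_n\to0$. It requires $\alpha>1/2$, the growth condition $\log n=O((nh)^{\alpha-1/2})$, and a quantile function with a regularly behaved derivative.

In applications the whole curve $h\mapsto\hat\gamma_{n,h}$ is drawn and the bandwidth is chosen afterwards; see Belzile and Davison (2026) for a review of threshold choice. We therefore study

$$M_n=\sup_{a_n\le h\le b_n}\frac{\sqrt{nh}\,|\hat\gamma_{n,h}-\gamma_h|}{\hat\sigma_{n,h}},\qquad T_n=\log\frac{b_n}{a_n}, \tag{1.2}$$

where $\hat\sigma_{n,h}$ is an explicit estimator of $\sigma_K$. Let $K$ be three times continuously differentiable with $K(1)=K'(1)=K''(1)=0$, and let $\alpha>1/2+(\gamma\wedge0)$. We prove that, for every $F\in\mathcal D(G_\gamma)$ and all $a_n\le b_n$ with $na_n\to\infty$ and $b_n\to0$,

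$$\sup_z\Big|\mathbb P(M_n\le z)-\mathbb P\Big(\sup_{0\le t\le T_n}|Z(t)|\le z\Big)\Big|\to0. \tag{1.3}$$

Here $Z$ is a stationary Gaussian process that depends only on $K$, $\alpha$ and $\gamma$. If $T_n\to\infty$, then, with an explicit constant $v$,

$$\mathbb P\Big(\tfrac12M_n^2-\log\frac{vT_n}{\pi}\le x\Big)\to\exp(-e^{-x}),\qquad x\in\mathbb R. \tag{1.4}$$

No continuity, von Mises condition or second-order condition is imposed on $F$.

For bounded $T_n$ we need only $K(1)=K'(1)=0$ and continuity of $K''$ on $[0,1]$, where GLW ask for boundedness of $K''$. The case $a_n=b_n$ then gives their theorem on the whole domain of attraction, for every intermediate bandwidth and for a range of $\alpha$ that is larger when $\gamma<0$.

For unbounded $T_n$, the value of $K''(1)$ matters. Under the conditions that GLW impose on $F$, (1.3) holds whatever this value is. If $K''(1)\ne0$, however, (1.3) fails somewhere in each domain of attraction. This separates the triweight kernel from the biweight kernel favored by GLW.

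The closest earlier results are the following.

- For $\gamma>0$, Csörgő and Viharos (1997) and Viharos (1999) found that least squares estimators, unlike Hill's, are asymptotically normal on the whole domain of attraction when suitably centered.
- For real $\gamma$, Drees (1998) treats general tail functionals under a second-order condition. Necir (2006) gives a functional law of the iterated logarithm for kernel-type estimators.
- Mason and Turova (1994) studied the Hill estimator as a process over thresholds of one order of magnitude. Zhou (2026) builds confidence sets for a positive index from a finite grid of such thresholds.
- Over wide ranges of thresholds, Drees and Kaufmann (1998), Boucheron and Thomas (2015) and Lederer, Sabourin and Taheri (2025) control the fluctuations of the Hill estimator by orders of magnitude or upper bounds.

We know of no earlier limit law for the maximal deviation of an estimator of a real index over such ranges. Relation (1.4) is of the type discovered by Darling and Erdős (1956). The formulation (1.3), and its use after a choice of bandwidth, are borrowed from Armstrong and Kolesár (2018), who treat kernel estimators at a point in regression and related models.

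Section 2 defines the statistic and the process $Z$. Section 3 contains a Gaussian approximation and the asymptotic normality. The main theorem is proved in Section 4, and kernels with $K''(1)\neq0$ are examined in Section 5. Section 6 deals with confidence bands and data-dependent bandwidths.

**2. Defining the statistic.** Write $\theta=-(\gamma\wedge0)$, $\gamma_+=\gamma\vee0$ and $\beta=\alpha\wedge1$. We use the following conditions, in which derivatives of $K$ at 1 are taken from the left.

(K1) $K\ge0$, $K=0$ on $[1,\infty)$, $\int_0^1K=1$, $K\in C^2[0,1]$ and $K(1)=K'(1)=0$.

(K2) $K\in C^3[0,1]$.

(A) $\alpha>0$ and $\alpha+\theta>1/2$.

(B) $a_n\le b_n$, $na_n\to\infty$ and $b_n\to0$.

Conditions (K1), (A), (B) and $F\in\mathcal D(G_\gamma)$ are assumed throughout. Fix $\lambda$ with

$$0<\lambda<1/8,\qquad 2\lambda<\beta+\theta-1/2.$$

The letter $C$ denotes a constant that may change from line to line. The norm and inner product are those of $L^2(0,\infty)$, and $\mathbf 1$ is the indicator of $(0,1)$.

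The functions $f_j$ are continuous and vanish at 0 and on $[1,\infty)$. We set their derivatives equal to 0 on $[1,\infty)$. Then

$$|f_j^{(r)}(u)|\le Cu^{\beta-r},\qquad u>0, \tag{2.1}$$

for $r=0,1$, and under (K2) also for $r=2$. The functions $f_0'$ and $f_1'$ are continuous at 1, whereas $f_2'(1-)=K''(1)$.

Let $Q$ be the quantile function of $F$ and let $\psi(s)=\log Q(1-s)$. Define a measure on $(0,1)$ by $\mu((s,t])=\psi(s)-\psi(t)$. We may assume that $X_i=Q(1-U_i)$ with independent uniform $U_i$. Put $N(s)=\#\{i\le n:U_i<s\}$. Since $\Delta_i=\mu((U_{(i)},U_{(i+1)}])$,

$$\hat A_j=\int f_j\Big(\frac{N(s)}{nh}\Big)\mu(ds). \tag{2.2}$$

This representation, which lets smooth weights replace smoothness of $F$, comes from the theory of $L$-statistics [Shorack (1972), Stigler (1974)]. The deterministic equivalent is

$$\gamma_h=A_0-1+\frac{A_2}{A_1},\qquad A_j=\int f_j(s/h)\,\mu(ds).$$

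Integration by parts shows that it agrees with (4.1) of GLW.

To studentize, let $\hat g=f_0'+f_2'/\hat A_1-\hat A_2f_1'/\hat A_1^2$ and

$$\hat\sigma_{n,h}^2=\frac1{nh}\sum_{l\ge1}\Big(\sum_{i\ge l}\hat g\Big(\frac i{nh}\Big)\Delta_i\Big)^2=\Big\|\sum_i\hat g\Big(\frac i{nh}\Big)\Delta_i\,1_{(0,\,i/nh)}\Big\|^2. \tag{2.3}$$

Put $R_{n,h}=\sqrt{nh}(\hat\gamma_{n,h}-\gamma_h)/\hat\sigma_{n,h}$, so that $M_n=\sup_{a_n\le h\le b_n}|R_{n,h}|$. The proof of Lemma 3.2 will show that, with probability tending to 1, no denominator vanishes on $[a_n,b_n]$.

LEMMA 2.1. *There is a positive measurable function $c$, regularly varying at 0 with index $\theta$ and tending to $\gamma_+$, such that the measures $\mu_h(E)=\mu(hE)/c(h)$ converge vaguely on $(0,\infty)$ to $u^{\theta-1}du$ as $h\downarrow0$. Moreover, the measures*

$$\nu_h(du)=u^{\beta-1/2-2\lambda}\mu_h(du),\qquad 0<u\le2,$$

*converge weakly to a finite, absolutely continuous measure.*

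PROOF. By Lemma 3.1 and Remark 3.1 of GLW, there is a positive function $c$ tending to $\gamma_+$ such that

$$\frac{\psi(hu)-\psi(h)}{c(h)}\to\int_u^1r^{\theta-1}dr,\qquad u>0. \tag{2.4}$$

This is the vague convergence. It also shows that $s\mapsto\mu((s/2,s])$ is regularly varying with index $\theta$ and asymptotic to a multiple of $c$. Hence $c$ can be chosen as stated.

Potter's bounds give $\mu_h((2^{-i},2^{1-i}])\le C2^{-i(\theta-\varepsilon)}$ for all $i\ge0$ and small $h$. Take $0<\varepsilon<\beta+\theta-1/2-2\lambda$ and sum over $i$. It follows that $\nu_h((0,\delta])\to0$ as $\delta\downarrow0$, uniformly in small $h$. □

Two further conditions on $F$ will be used, but only for kernels with $K''(1)\ne0$.

(L) Near 0, $\psi$ is locally absolutely continuous and $w(s)=-s\psi'(s)/c(s)$ is bounded.

(VM) Condition (L) holds and $w(s)\to1$ as $s\downarrow0$.

Conditions (CP1)–(CP3) of GLW make $-s\psi'(s)$ regularly varying with index $\theta$. By (2.4), they imply (VM).

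Let $m_j=\int_0^1f_j(u)u^{\theta-1}du$. Then $m_1>0$, $m_2=(1-\theta)m_1$ and $\gamma_+m_0=\gamma_+$. Lemma 2.1 gives $A_j/c(h)\to m_j$, and therefore $\gamma_h\to\gamma$. On $(0,1)$ define

$$g=\gamma_+f_0'+\frac{f_2'-(1-\theta)f_1'}{m_1},\qquad J(x)=\int_x^1g(u)u^{\theta-1}du,\qquad H(x)=x^\theta g(x)-\tfrac12J(x),$$

and let these functions vanish on $[1,\infty)$. Put

$$\sigma_K=\|J\|,\qquad v=\frac{\|H\|}{\sigma_K},\qquad \kappa=\frac{g(1-)}{\sigma_K}=\frac{K''(1)}{m_1\sigma_K}. \tag{2.5}$$

The number $\sigma_K^2$ is the asymptotic variance found by GLW.

LEMMA 2.2. *We have $|J(x)|+|H(x)|\le Cx^{\lambda-1/2}$. The functions $J$, $H$ and $\mathbf 1$ are nonzero and pairwise orthogonal. In particular,*

$$v^2=\sigma_K^{-2}\int_0^1x^{2\theta}g(x)^2dx-\tfrac14>0.$$

PROOF. The bound follows from (2.1) and the choice of $\lambda$.

If $J=0$, then $g=0$, and integration gives

$$u^{\alpha+1}K'(u)+\big((\alpha+\theta)u^\alpha+m_1\gamma_+u\big)K(u)=0.$$

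This linear equation and $K(1)=0$ force $K=0$, a contradiction. Since $H=-xJ'-J/2$, the identity $H=0$ would make $J$ a multiple of $x^{-1/2}$. This is excluded by $J(1-)=0$.

From $\int u^\theta f_j'\,du=-\theta m_j$ and $\theta\gamma_+=0$ we obtain $\int J=\int u^\theta g\,du=0$. Hence also $\int H=0$. Finally, $2JH=-(xJ^2)'$ has integral zero. □

The operators $S_tf(x)=e^{-t/2}f(xe^{-t})$ form a strongly continuous unitary group on $L^2(0,\infty)$. With $W$ a standard Brownian motion, define

$$Z(t)=\frac{e^{-t/2}}{\sigma_K}\int_0^1g(u)W(e^tu)u^{\theta-1}du=\frac1{\sigma_K}\int S_tJ\,dW. \tag{2.6}$$

This process is continuous, stationary and Gaussian, with unit variance. Note that $dS_tJ/dt=S_tH$.

REMARK 2.1. Condition (A) cannot be relaxed when $K(0)>0$. If $\alpha+\theta\le1/2$, then $g(u)\sim\alpha(\alpha+\theta)K(0)u^{\alpha-1}/m_1$ at 0, so that $\sigma_K=\infty$.

**3. Asymptotic normality.** The convergence in Lemma 2.1 can be arbitrarily slow. We therefore first approximate $R_{n,h}$ by a Gaussian process that still depends on $F$. Let $B_j=A_j/c(h)$ and

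$$g_h=c(h)f_0'+\frac{f_2'}{B_1}-\frac{B_2f_1'}{B_1^2},\qquad J_h(x)=\int_{(x,1)}g_h\,d\mu_h,\qquad\sigma_h=\|J_h\|.$$

The three coefficients of $g_h$ converge to those of $g$. By (2.1), Lemma 2.1 and dominated convergence, as $h\downarrow0$,

$$|J_h(x)|\le Cx^{\lambda-1/2},\qquad\|J_h-J\|\to0,\qquad\sigma_h\to\sigma_K. \tag{3.1}$$

LEMMA 3.1. *The $U_i$ and standard Brownian motions $W_n$ can be defined on one probability space so that the following holds. For each $\varepsilon>0$ there is a $\xi\ge1$ such that, for large $n$, with probability at least $1-\varepsilon$ and with $x=ns$,*

$$N(s)=0\quad\text{or}\quad x/\xi\le N(s)\le\xi x,\qquad 0<s<1, \tag{3.2}$$

$$|N(s)-x-W_n(x)|\le\xi x^{1/2}(x^{-\lambda}+s^{1/2}),\qquad 2/n\le s\le1/2, \tag{3.3}$$

$$|W_n(x)|\le\xi x^{1/2}(x^{-\lambda}+x^{\lambda/2}),\qquad x>0. \tag{3.4}$$

PROOF. Statement (3.2) consists of the in-probability linear bounds of Wellner (1978). Since $\lambda<1/4$, the weighted approximation of Csörgő, Csörgő, Horváth and Mason (1986) provides Brownian bridges $\mathbb B_n$ with

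$$\sup_{2/n\le s\le1/2}\frac{|N(s)-ns-\sqrt n\,\mathbb B_n(s)|}{(ns)^{1/2-\lambda}}=O_P(1).$$

On an enlarged space, $\sqrt n\,\mathbb B_n(s)=W_n(ns)-sW_n(n)$, and (3.3) follows. The laws of the iterated logarithm at 0 and at infinity give (3.4). □

On this space, define

$$Z_n(h)=\frac1{\sigma_h\sqrt{nh}}\int g_h(u)W_n(nhu)\,\mu_h(du).$$

LEMMA 3.2. *With all suprema taken over $a_n\le h\le b_n$, we have $\sup|\hat\sigma_{n,h}-\sigma_K|=o_P(1)$. Moreover:*

(a) *If $T_n$ is bounded, then $\sup|R_{n,h}-Z_n(h)|=o_P(1)$.*

(b) *If* (K2) *holds, and either $K''(1)=0$ or* (L) *holds, then*

$$\sup\frac{|R_{n,h}-Z_n(h)|}{(nh)^{-\lambda/2}+h^{1/2}}=O_P(1).$$

PROOF. We work on the event of Lemma 3.1, for large $n$. Constants may depend on $\xi$, but not on $n$ or $h$. Write

$$k=nh,\qquad x=ku,\qquad y=y(u)=N(hu)/k.$$

By (3.3) and (3.4), there are $C_0$ and $x_0\ge2$ such that

$$|y/u-1|\le C_0x^{-3/8}\le1/2,\qquad x_0/k\le u\le2. \tag{3.5}$$

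In particular, $y(2)\ge1$. As $y$ is nondecreasing, all integrands below vanish for $u>2$.

Let

$$D=1+\sup_{0<u\le2}\frac{|W_n(ku)|}{k^{1/2}u^{1/2-\lambda}}.$$

By (3.4), $D\le Ck^{\lambda/2}$. If $T_n$ is bounded, Brownian scaling shows that $\sup_hD=O_P(1)$. By (3.3), $\sqrt k|y-u|\le CDu^{1/2-\lambda}$ in the range of (3.5). In that range put

$$\Omega(u)=\max_j\sup\big\{|f_j'(r)-f_j'(u)|:|r/u-1|\le C_0x^{-3/8}\big\},$$

and put $\Omega(u)=0$ elsewhere. Let $\omega=\int\Omega(u)u^{1/2-\lambda}\mu_h(du)$.

We have $\Omega(u)\le Cu^{\beta-1}$. Also, for each $\delta>0$, $\Omega\to0$ as $k\to\infty$, uniformly on $\{u\ge\delta:|u-1|\ge\delta\}$. By Lemma 2.1, the complement of this set has small $\nu_h$-measure when $\delta$ and $h$ are small. Hence $\omega\to0$ uniformly on $[a_n,b_n]$.

We claim that, for $f=f_j$ and $0<u\le2$,

$$\sqrt k\,\Big|f(y)-f(u)-\frac{f'(u)W_n(x)}k\Big|\le Cu^{\beta-1/2}(x^{-\lambda}+h^{1/2})+CD\,\Omega(u)u^{1/2-\lambda}, \tag{3.6}$$

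$$\big\|f'(y)1_{(0,y)}-f'(u)1_{(0,u)}\big\|\le Cu^{\beta-1/2}x^{-\lambda}+C\,\Omega(u)u^{1/2}. \tag{3.7}$$

The first term in (3.7) is read as zero if $y=0$.

For $x<x_0$, relations (2.1), (3.2) and (3.4) bound each term on the left-hand sides separately by $Cu^{\beta-1/2}x^{-\lambda}$. For $x\ge x_0$, we have

$$|f(y)-f(u)-f'(u)(y-u)|\le\Omega(u)|y-u|,$$

and (3.6) follows on applying (3.3) to $y-u-W_n(x)/k$. In the same range, the norm in (3.7) is at most $\Omega(u)y^{1/2}+|f'(u)||y-u|^{1/2}$. Now (3.5) and $\lambda<3/16$ give (3.7).

Let $\hat B_j=\hat A_j/c(h)$, which equals $\int f_j(y)\,d\mu_h$ by (2.2). Integration of (3.6) yields

$$\sqrt k(\hat B_j-B_j)=k^{-1/2}\int f_j'(u)W_n(ku)\,\mu_h(du)+O(k^{-\lambda}+h^{1/2}+D\omega).$$

The right-hand side is $O(D)$. Since $B_1\to m_1>0$, $c$ is bounded near 0 and $D^2k^{-1/2}\le Ck^{-\lambda}$, Taylor expansion of the ratio in (1.1) gives

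$$\sqrt k(\hat\gamma_{n,h}-\gamma_h)=\sigma_hZ_n(h)+O(k^{-\lambda}+h^{1/2}+D\omega).$$

Next, by (2.3),

$$\hat\sigma_{n,h}=\Big\|\int c(h)\hat g(y)1_{(0,y)}\,\mu_h(du)\Big\|,\qquad\sigma_h=\Big\|\int g_h(u)1_{(0,u)}\,\mu_h(du)\Big\|.$$

The coefficients of $c(h)\hat g$ and $g_h$ differ by $O(Dk^{-1/2})$. Integration of (3.7) therefore gives $\hat\sigma_{n,h}-\sigma_h=O(k^{-\lambda}+\omega)$. Together with (3.1), this proves the first assertion. As $|Z_n(h)|\le CD$, we also obtain

$$|R_{n,h}-Z_n(h)|\le C\big(h^{1/2}+D(k^{-\lambda}+\omega)\big), \tag{3.8}$$

which proves (a).

Under (K2), the bound (2.1) with $r=2$ shows that

$$\Omega(u)\le Cu^{\beta-1}x^{-\lambda}+|K''(1)|\,1\{|u-1|\le Ck^{-3/8}\}.$$

The first term contributes at most $Ck^{-\lambda}\nu_h((0,2])$ to $\omega$. The second vanishes if $K''(1)=0$. Under (L) it contributes $O(k^{-3/8})$, because the $\mu_h$ then have uniformly bounded densities on $[1/2,2]$. Thus $\omega\le Ck^{-\lambda}$, and (b) follows from (3.8). □

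THEOREM 3.1 (Asymptotic normality). *Let $F\in\mathcal D(G_\gamma)$ for some $\gamma\in\mathbb R$, and assume* (K1) *and* (A)*. If $h_n\to0$ and $nh_n\to\infty$, then, for each $T\ge0$, the process $(R_{n,h_ne^t})_{0\le t\le T}$ converges weakly to $Z$ in the supremum norm. In particular,*

$$\sqrt{nh_n}\,(\hat\gamma_{n,h_n}-\gamma_{h_n})\xrightarrow{\mathcal D}\mathcal N(0,\sigma_K^2).$$

PROOF. By Lemma 3.2(a) and Brownian scaling, it suffices to consider

$$\sigma_h^{-1}e^{-t/2}\int g_h(u)W(e^tu)\,\mu_h(du),\qquad h=h_ne^t. \tag{3.9}$$

Fix a continuous path with $W(x)=O(x^{1/2-\lambda})$ at 0, and let $t_n\to t$. The functions $f_j'(u)W(e^{t_n}u)/u^{\beta-1/2-2\lambda}$ are $O(u^\lambda)$. They converge uniformly on $(0,2]$ to a bounded function that is continuous except possibly at 1. By Lemma 2.1, expression (3.9) evaluated at $t_n$ tends to $Z(t)$. Hence (3.9) converges to $Z$ uniformly on $[0,T]$, almost surely. □

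**4. The maximal deviation.** Put $\Psi(t)=S_tJ_h/\sigma_h$, where $h=e^t$. This is a curve on the unit sphere of $L^2(0,\infty)$, and $Z_n(e^t)=\int\Psi(t)\,dW$ for the Brownian motion $W(s)=n^{-1/2}W_n(ns)$. High exceedances are governed by the speed of this curve, which we now compute. When $K''(1)=0$, we read $w$ as 1.

LEMMA 4.1. *Assume* (K2)*, and either $K''(1)=0$ or* (L)*. On some half-line $(-\infty,t_0]$, the curve $\Psi$ is absolutely continuous, and a version of its derivative satisfies*

$$\Big\|\dot\Psi(t)-S_t\Big(\frac H{\sigma_K}+\kappa\big(w(e^t)-1\big)\mathbf 1\Big)\Big\|\to0,\qquad t\to-\infty.$$

PROOF. Write $\Phi(t)=S_tJ_h$. Then

$$\Phi(t)(x)=e^{-t/2}\Big(I_0+\frac{I_2}{A_1}-\frac{A_2I_1}{A_1^2}\Big),\qquad I_j=\int_{(x,\infty)}f_j'(se^{-t})\,\mu(ds).$$

As a function of $t$, $f_j'(se^{-t})$ is zero up to $\log s$ and jumps there by $f_j'(1-)$. Afterwards it has derivative $-uf_j''(u)$, where $u=se^{-t}$. Either there is no jump, or $\mu$ has a density. Fubini's theorem therefore shows that $I_j$ and $A_j$ are absolutely continuous in $t$, with

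$$\frac{\dot I_j}{c(h)}=-\int_{(x/h,1)}uf_j''(u)\,\mu_h(du)+f_j'(1-)w(h)1\{x<h\},$$

$$\frac{\dot A_j}{c(h)}=-\int uf_j'(u)\,\mu_h(du)\to\theta m_j.$$

It follows that $\partial_t\Phi(t)(x)=S_tH_h(x)$, where $H_h$ vanishes on $[1,\infty)$ and, for $0<x<1$,

$$H_h(x)=-\tfrac12J_h(x)+\int_{(x,1)}\big(\tilde g_h(u)-ug_h'(u)\big)\mu_h(du)+g_h(1-)w(h),$$

$$\tilde g_h=c(h)\Big(f_2'\,\frac d{dt}\frac1{A_1}-f_1'\,\frac d{dt}\frac{A_2}{A_1^2}\Big).$$

The coefficients of $\tilde g_h$ converge to those of $-\theta g$, since $\theta\gamma_+=0$. As in (3.1), $|H_h(x)|\le Cx^{\lambda-1/2}$. Hence $\Phi$ is absolutely continuous as a curve in $L^2$, with derivative $S_tH_h$.

By Lemma 2.1 and integration by parts, the integral in $H_h(x)$ converges to

$$-\theta J(x)-\int_x^1u^\theta g'(u)\,du=x^\theta g(x)-g(1-).$$

Dominated convergence gives $\|H_h-H-g(1-)(w(h)-1)\mathbf 1\|\to0$. Finally,

$$\dot\Psi=\frac{\dot\Phi-\langle\dot\Phi,\Psi\rangle\Psi}{\sigma_h},$$

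and $\langle\dot\Phi,\Psi\rangle\to0$ by (3.1) and the orthogonality in Lemma 2.2. □

The next lemma adapts the classical blocking argument for stationary Gaussian processes [Leadbetter, Lindgren and Rootzén (1983)] to curves of varying speed.

LEMMA 4.2. *Let $E_n$ be compact intervals of length $T_n\to\infty$. Let $\Psi_n$ be absolutely continuous curves on the unit sphere, indexed by $E_n$, and let $Y_n(t)=\int\Psi_n(t)\,dW$ have continuous paths. Assume:*

(G1) *$\Psi_n(t)=S_tJ_{n,t}$, where $|J_{n,t}(x)|\le Cx^{\lambda-1/2}\mathbf 1(x)$ and $\sup_t\|J_{n,t}-J/\sigma_K\|\to0$.*

(G2) *$\operatorname{ess\,sup}_t\|\dot\Psi_n(t)-S_t(H/\sigma_K+d_n(t)\mathbf 1)\|\to0$, for uniformly bounded measurable functions $d_n$.*

*Put $\Lambda_n=\int_{E_n}(v^2+d_n^2)^{1/2}dt$. Fix $x\in\mathbb R$, and define $z=z_n>0$ by $z^2/2=x+\log(\Lambda_n/\pi)$. Then:*

(a) *For large $n$, all intervals $E\subset E_n$ and all $r>0$, we have $\mathbb P(\sup_E|Y_n|>r)\le C(1+|E|)e^{-r^2/2}$.*

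(b) *$\liminf\mathbb P(\sup_{E_n}|Y_n|\le z)\ge\exp(-e^{-x})$.*

(c) *The probability in* (b) *converges to $\exp(-e^{-x})$ if, in addition,*

$$\sup\big\{|d_n(t)-d_n(s)|:|t-s|\le(\log T_n)^{-1/4}\big\}\to0. \tag{G3}$$

PROOF. For a standard normal pair $(\eta_1,\eta_2)$ with correlation $\cos\vartheta$, $0\le\vartheta\le\pi$, differentiation with respect to the correlation gives

$$\mathbb P(\eta_1\le r<\eta_2)=\frac1{2\pi}\int_0^\vartheta\exp\Big(-\frac{r^2}{1+\cos s}\Big)ds\le\frac{\vartheta}{2\pi}e^{-r^2/2}.$$

The angle between two points of a spherical curve is at most the length of the arc joining them. Summing over ever finer partitions gives the familiar tube bound [see Naiman (1986)]

$$\mathbb P\Big(\sup_E|Y_n|>r\Big)\le2\mathbb P(\eta_1>r)+\frac{e^{-r^2/2}}\pi\int_E\|\dot\Psi_n\|\,dt. \tag{4.1}$$

By (G2) and Lemma 2.2, $\|\dot\Psi_n\|=(v^2+d_n^2)^{1/2}+o(1)$ uniformly. This proves (a).

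For (b), divide $E_n$ into intervals of length between 1 and 2, and let $p_i$ be the probability that $|Y_n|$ exceeds $z$ on the $i$th one. The Gaussian correlation inequality [Royen (2014)] states that symmetric convex sets are positively correlated under a centered Gaussian law. Hence the probability in (b) is at least $\prod(1-p_i)$. Since $T_n\le Ce^{z^2/2}$, inequality (4.1) gives $\sum p_i\le e^{-x}+o(1)$ and $\max p_i\to0$. This proves (b).

For (c), only an upper bound remains to be proved. We first show that the correlations $r_n$ of $Y_n$ satisfy, for some $c_0>0$ and large $n$,

$$|r_n(s,t)|\le Ce^{-\lambda|t-s|},\qquad1-|r_n(s,t)|\ge c_0\min\{1,(t-s)^2\}. \tag{4.2}$$

The first bound follows by integrating the envelopes in (G1).

By (G2), the orthogonality of $H$ and $\mathbf 1$, and the strong continuity of $S_t$, there is a $\delta>0$ such that $\langle\dot\Psi_n(t),S_sH\rangle\ge\|H\|^2/(2\sigma_K)$ for almost all $t$ with $|t-s|\le\delta$. In this range, $\|\Psi_n(t)-\Psi_n(s)\|$ therefore lies between two positive multiples of $|t-s|$. After decreasing $\delta$ so that $r_n\ge0$ there, we obtain the second bound for $|t-s|\le\delta$.

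For larger lags, (G1) shows that $r_n(s,t)$ converges uniformly to $\rho(t-s)$, where $\rho(\tau)=\langle J,S_\tau J\rangle/\sigma_K^2$. The function $\rho$ is continuous and vanishes at infinity. Also $|\rho(\tau)|<1$ for $\tau\ne0$, since $S_\tau J=\pm J$ would give $|\rho(i\tau)|=1$ for every integer $i$. This proves (4.2).

Now fill $E_n$ with consecutive blocks of length $\ell=z^{-1/2}$, separated by gaps of length $z^{-3/4}$, and discard an incomplete last block. In each block take an equally spaced grid that contains the endpoints and has mesh $q\in[z^{-5/4}/2,z^{-5/4}]$. Let $t_i$ be the left endpoint of block $i$, and let $v_i=(v^2+d_n(t_i)^2)^{1/2}$.

By (G2) and (G3), uniformly within the blocks,

$$\|\Psi_n(t)-\Psi_n(s)\|=(1+o(1))v_i|t-s|.$$

Thus $r_n(s,t)\le\cos(\tilde v_i(t-s))$ on block $i$, for some $\tilde v_i=(1-o(1))v_i$. The right-hand side is the correlation of the process $\varrho\cos(\tilde v_i(t-t_i)-\Theta)$, where $\mathbb P(\varrho>r)=e^{-r^2/2}$ and $\Theta$ is independent and uniform on $[0,2\pi)$. We apply Slepian's inequality and restrict to $\Theta\le\tilde v_i\ell$. Since $zq\to0$, this gives

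$$\mathbb P\Big(\max_{\text{grid }i}Y_n>z\Big)\ge\frac{\tilde v_i\ell}{2\pi}\exp\Big(-\frac{z^2}{2\cos^2(\tilde v_iq/2)}\Big)=(1-o(1))\frac{v_i\ell}{2\pi}e^{-z^2/2}.$$

The same holds for $-Y_n$. If both exceedances occur, an increment with standard deviation $O(\ell)$ exceeds $2z$. This has probability at most $Cz^{3/2}e^{-z^3/C}$, which is negligible. As $\sum v_i\ell\sim\Lambda_n$, it follows that

$$\prod_i\mathbb P\Big(\max_{\text{grid }i}|Y_n|\le z\Big)\le\exp(-e^{-x})+o(1). \tag{4.3}$$

By the two-sided normal comparison lemma [Leadbetter, Lindgren and Rootzén (1983), Section 11.1], the probability that $|Y_n|\le z$ on all grids differs from the product in (4.3) by at most

$$C\sum\frac{|r_n(s,t)|}{(1-r_n(s,t)^2)^{1/2}}\exp\Big(-\frac{z^2}{1+|r_n(s,t)|}\Big).$$

The sum runs over pairs of grid points in different blocks.

Choose $\tau_0$ such that $|r_n|\le1/4$ at lags above $\tau_0$. There are at most $CT_nz^{5/2}$ pairs at smaller lags, and each satisfies $1-|r_n|\ge c_0z^{-3/2}$. Their contribution is at most $Cz^{13/4}\exp(-c_0z^{1/2}/4)$. By (4.2), the other pairs contribute at most

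$$CT_nz^{5/2}e^{-4z^2/5}\le Cz^{5/2}e^{-3z^2/10}.$$

Both bounds tend to zero, which proves (c). □

Under the assumptions of Lemma 4.1, $Z_n$ has continuous paths, by dominated convergence. If $T_n\to\infty$, then (3.1) and Lemma 4.1 show that $Y_n(t)=Z_n(e^t)$ satisfies (G1) and (G2), with

$$E_n=[\log a_n,\log b_n],\qquad d_n(t)=\kappa\big(w(e^t)-1\big). \tag{4.4}$$

LEMMA 4.3. *Let the assumptions of Lemma* 4.1 *hold, and let $T_n\to\infty$. Then parts* (b) *and* (c) *of Lemma* 4.2*, with the choice* (4.4)*, remain true when $\sup_{E_n}|Y_n|$ is replaced by $M_n$.*

PROOF. Put $L_n=(\log T_n)^{2/\lambda}$. On $[a_nL_n,b_n/L_n]$ we have $nh\ge L_n$ and $h\le1/L_n$. By Lemma 3.2(b), $R_{n,h}-Z_n(h)=O_P(1/\log T_n)$ uniformly on this interval.

The two remaining pieces of $[a_n,b_n]$ have logarithmic length $O(\log\log T_n)$. By Lemmas 4.2(a) and 3.2(b), both $|Z_n|$ and $|R_{n,h}|$ stay below $\sqrt{\log T_n}$ there, with probability tending to 1. Hence

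$$\big(M_n\vee\sqrt{\log T_n}\big)-\Big(\sup_{E_n}|Y_n|\vee\sqrt{\log T_n}\Big)=O_P(1/\log T_n).$$

Since $z\sim\sqrt{2\log T_n}$, a change of this order in $z$ changes $x$ by $o(1)$. The lemma follows from the continuity of $\exp(-e^{-x})$. □

We can now prove the main result.

THEOREM 4.1 (Maximal deviation). *Let $F\in\mathcal D(G_\gamma)$ for some $\gamma\in\mathbb R$, and assume* (K1), (A) *and* (B)*. Suppose that one of the following holds:*

(i) *$T_n$ is bounded;*

(ii) (K2) *holds and $K''(1)=0$;*

(iii) (K2) *and* (VM) *hold.*

*Then* (1.3) *holds, with $Z$ given by* (2.6)*. If $T_n\to\infty$, then* (1.4) *holds, with $v$ given by* (2.5).

PROOF. By passing to subsequences, we may assume that $T_n\to T\in[0,\infty]$.

Suppose that $T=\infty$. In cases (ii) and (iii), the functions $d_n$ in (4.4) tend uniformly to zero. Hence (G3) holds and $\Lambda_n\sim vT_n$, so that Lemma 4.3 gives (1.4). Lemma 4.2(c), applied to $\Psi_n(t)=S_tJ/\sigma_K$ with $d_n=0$, gives the same limit for $\sup_{[0,T_n]}|Z|$. The limit law is continuous, and (1.3) follows.

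Suppose that $T<\infty$. By Theorem 3.1, both variables in (1.3) converge in distribution to $\sup_{[0,T]}|Z|$. It remains to show that this variable has no atoms.

Since $J\ne0$, there is an integer $j\ge0$ with $\int x^jJ\,dx\ne0$. Put $\zeta=\int_0^{e^T}x^j\,dW(x)$. Then

$$\operatorname{Cov}(Z(t),\zeta)=\sigma_K^{-1}e^{t(j+1/2)}\int x^jJ\,dx$$

has constant sign and is bounded away from zero on $[0,T]$. Given the component of $Z$ that is independent of $\zeta$, both $\sup Z$ and $\sup(-Z)$ are strictly monotone functions of $\zeta$. Neither has an atom, and so their maximum has none. □

For example, take $a_n=(\log n)/n$ and $b_n=1/\log n$, the triweight kernel $K(u)=\frac{35}{16}(1-u^2)^3$ and any $\alpha>1/2$. Then $M_n^2/2-\log\log n-\log(v/\pi)$ has a standard Gumbel limit for every $\gamma$ and every $F\in\mathcal D(G_\gamma)$.

**5. Exploring the condition on the kernel.** By Lemma 4.1, the speed of $\Psi$ is asymptotically $V(w(h))$, where

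$$V(w)=\big(v^2+\kappa^2(w-1)^2\big)^{1/2}.$$

The domain of attraction condition forces only the local averages of $w$ to tend to 1. Oscillations of $w$ do not affect the limit at a single bandwidth, but they lengthen the curve when $\kappa\ne0$. The following theorem measures this effect. Put

$$\bar v=(v^2+\kappa^2)^{1/2}+|\kappa|.$$

THEOREM 5.1. *Let $\gamma\in\mathbb R$, and assume* (K1), (K2) *and* (A).

(a) *If $F\in\mathcal D(G_\gamma)$ satisfies* (L)*, if* (B) *holds and if $T_n\to\infty$, then*

$$\liminf\mathbb P\Big(\tfrac12M_n^2-\log\frac{\bar vT_n}\pi\le x\Big)\ge\exp(-e^{-x}),\qquad x\in\mathbb R.$$

(b) *Suppose that $K''(1)\ne0$, and let $a_n=n^{-1/2}$ and $b_n=n^{-1/4}$. For every $v^*\in[v,\bar v)$ there is an $F\in\mathcal D(G_\gamma)$, satisfying* (L)*, for which* (1.4) *holds with $v^*$ in place of $v$.*

PROOF. For (a), note that $V(w)\le V(0)+|\kappa|w$ for $w\ge0$. By Lemma 2.1, with $h=e^t\downarrow0$,

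$$\int_{t-1}^tw(e^r)\,dr=\int_{1/e}^1\frac{c(h)}{c(hu)}\,\mu_h(du)\to1.$$

Thus $\Lambda_n\le(\bar v+o(1))T_n$, and Lemma 4.3 applies.

For (b), consider smooth positive functions $P$ with period 1 and mean 1. The integral $\int_0^1V(P)$ equals $v$ when $P=1$. It tends to $\bar v$ as $\delta\downarrow0$ when $P=\delta+(1-\delta)P_\delta$ on $[0,1]$, where $P_\delta$ is a smooth probability density supported in $(0,\delta)$. By continuity along line segments, we can choose $P$ with $\int_0^1V(P)=v^*$.

Let $c(s)$ equal $\gamma$, $1/\log(1/s)$ or $s^\theta$, according as $\gamma>0$, $\gamma=0$ or $\gamma<0$. Put $\chi(t)=t\log\log t$ and $s_0=e^{-16}$. Define $F$ by $Q(1-s)=e^{\psi(s)}$, where

$$\psi(s)=\int_s^{s_0}c(r)\,P\big(\chi(\log(1/r))\big)\frac{dr}r,\qquad s\le s_0,$$

and $\psi(s)=s_0-s$ for $s>s_0$.

Since $\chi'(t)\sim\log\log t$, a change of variables shows that the average of $P\circ\chi$ over $[t,t+\tau]$ tends to 1 as $t\to\infty$, for each $\tau>0$. Also $c(hu)/c(h)\to u^\theta$ locally uniformly. These two facts give (2.4).

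If $\gamma>0$, it follows that $Q(1-hu)/Q(1-h)\to u^{-\gamma}$. If $\gamma\le0$, then $c(h)\to0$, and

$$\frac{Q(1-hu)-Q(1-h)}{c(h)Q(1-h)}\to\int_u^1r^{-\gamma-1}dr.$$

In both cases $F\in\mathcal D(G_\gamma)$. Condition (L) holds with $w(e^{-t})=P(\chi(t))$.

For the given bandwidths, $E_n=[-2T_n,-T_n]$. The Lipschitz constant of $d_n$ on $E_n$ is $O(\log\log T_n)$, so (G3) holds. Moreover, $\chi'\sim\log\log T_n$ uniformly on $[T_n,2T_n]$, and therefore

$$\frac{\Lambda_n}{T_n}=\frac1{T_n}\int_{T_n}^{2T_n}V\big(P(\chi(t))\big)\,dt\to\int_0^1V(P)=v^*.$$

Lemma 4.3 completes the proof. □

COROLLARY 5.1. *Fix $\gamma\in\mathbb R$, and assume* (K1), (K2) *and* (A)*. Then* (1.3) *holds for all $F\in\mathcal D(G_\gamma)$ and all bandwidth intervals satisfying* (B) *if and only if $K''(1)=0$.*

PROOF. Sufficiency is Theorem 4.1(ii). If $K''(1)\ne0$, take $v^*>v$ in Theorem 5.1(b). The two variables in (1.3) then have Gumbel limits that differ by the shift $\log(v^*/v)$. □

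**6. Confidence bands and automatic bandwidth choice.** We now write $Z^\gamma$ for the process (2.6). For $0<p<1$, let $q_p(\gamma,T)$ be the $(1-p)$-quantile of $\sup_{[0,T]}|Z^\gamma|$, which can be obtained by simulation. Let $\tilde\gamma_n$ be any consistent estimator of $\gamma$, for instance $\hat\gamma_{n,b_n}$. Put $\hat q_n=q_p(\tilde\gamma_n,T_n)$, with $\hat q_n=0$ if (A) fails at $\tilde\gamma_n$. Define

$$\mathcal I_{n,h}=\Big[\hat\gamma_{n,h}-\frac{\hat q_n\hat\sigma_{n,h}}{\sqrt{nh}},\ \hat\gamma_{n,h}+\frac{\hat q_n\hat\sigma_{n,h}}{\sqrt{nh}}\Big],\qquad\Pi_n=\mathbb P\big(\gamma_h\in\mathcal I_{n,h}\text{ for all }h\in[a_n,b_n]\big).$$

COROLLARY 6.1. *Let $F\in\mathcal D(G_\gamma)$, and assume* (K1), (A) *and* (B).

(a) *In each of the cases* (i)–(iii) *of Theorem* 4.1*, $\Pi_n\to1-p$. Consequently, every data-dependent bandwidth $\hat h\in[a_n,b_n]$ satisfies $\liminf\mathbb P(\gamma_{\hat h}\in\mathcal I_{n,\hat h})\ge1-p$.*

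(b) *Under* (K2) *and* (L)*, $\liminf\Pi_n\ge(1-p)^{\bar v/v}$. No larger bound holds for all such $F$ and all bandwidth intervals.*

PROOF. Again we may assume that $T_n\to T\in[0,\infty]$. Let $\gamma'_n\to\gamma$ be nonrandom. By dominated convergence, the functions $J$ and $H$ belonging to $\gamma'_n$ converge in $L^2$ to those belonging to $\gamma$. For large $n$ they obey the bound of Lemma 2.2 with a common constant. Likewise, $Z^{\gamma'_n}\to Z^\gamma$ locally uniformly, almost surely.

If $T<\infty$, it follows that $\Xi(q_p(\gamma'_n,T_n))\to1-p$, where $\Xi$ is the continuous distribution function of $\sup_{[0,T]}|Z^\gamma|$. If $T=\infty$, Lemma 4.2(c) with $d_n=0$ gives

$$\tfrac12q_p(\gamma'_n,T_n)^2-\log(vT_n/\pi)\to-\log(-\log(1-p)).$$

These limits hold for every sequence $\gamma'_n\to\gamma$, so they hold in probability with $\tilde\gamma_n$ in its place. Since $\Pi_n=\mathbb P(M_n\le\hat q_n)+o(1)$, part (a) follows from Theorem 4.1.

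The bound in (b) follows from (a) if $T<\infty$, and from Theorem 5.1(a) if $T=\infty$. For the distributions in Theorem 5.1(b), we have $\Pi_n\to(1-p)^{v^*/v}$. Letting $v^*\uparrow\bar v$ shows that the bound is sharp. □

The loss in (b) can be substantial. For the biweight $K(u)=\frac{15}8(1-u^2)^2$, with $\alpha=1$ and $\gamma=0$, one finds

$$g(u)=\tfrac{15}8(1-18u^2+25u^4),\qquad\sigma_K^2=\tfrac{10}7,\qquad v^2=\tfrac{45}4,\qquad\kappa^2=\tfrac{315}2.$$

Hence $\bar v/v=\sqrt{15}+\sqrt{14}$, and the limiting coverage of a nominal 95% band can be as low as about 68%. With the triweight kernel it is 95% throughout the domain of attraction. We have not determined the worst case for $K''(1)\ne0$ when (L) fails.

As in the theorem of GLW, the centering is $\gamma_h$. The domain of attraction condition gives $\gamma_h\to\gamma$, but no rate. If

$$\sqrt{\log(2+T_n)}\,\sup_{a_n\le h\le b_n}\sqrt{nh}\,|\gamma_h-\gamma|\to0,$$

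then replacing $\gamma_h$ by $\gamma$ changes $M_n$ by $o_P(1/\sqrt{\log(2+T_n)})$. In that case Theorem 4.1 and Corollary 6.1 hold for $\gamma$ itself.
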